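# Sharp thresholds for spurious solutions in factor analysis with dependent observations

Claude

*Autonomous unpublished manuscript*

## Abstract

Factor analysis with correlated samples must divide the observed variation between latent factors and a structured error covariance. McKennan's FALCO algorithm does so by alternating generalized principal components with restricted maximum likelihood, and relies on a warm start to avoid a wrong division. I ask when a wrong division can solve the estimating equations at all. The answer depends on a replication number $m$ of the experimental design. When the fitted and true numbers of factors both equal $K$, the population equations have a unique solution in every design if $K<2m/3$, and in every balanced design if $K<6m/7$, whatever the strengths and directions of the factors. Both constants are sharp: beyond them the Gaussian likelihood can have spurious local maxima, although the model remains identifiable for all $K<m$. I also find the sharp thresholds when too many factors are fitted. Lastly, I prove that below these thresholds every solution of the sample equations is accurate, even if the number of factors is proportional to the sample size.

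## 1 Introduction

Suppose $Y\in\mathbb R^{p\times n}$ records $p$ genomic units in $n$ dependent samples, such as twins or repeated measurements. McKennan [1], building on [2], studies the model

$$Y=LC^T+E,\qquad \mathbb E(E)=0,\qquad \bar V=\mathbb E(p^{-1}E^TE)\in\mathcal B=\operatorname{span}(B_1,\dots,B_b).\tag{1}$$

Here $C\in\mathbb R^{n\times K}$ holds the factors, $L\in\mathbb R^{p\times K}$ holds the loadings, and the symmetric matrices $B_j$ are known from the design. The algorithm of [1], FALCO, alternately estimates $\operatorname{im}(C)$ given $\bar V$ and $\bar V$ given $\operatorname{im}(C)$. It raises the fitted rank one step at a time so that dependence between samples is not mistaken for factors.

The theory in [1] follows this particular path and takes $K$ to be bounded. Its simulations, however, have 35 factors and only 60 individuals. This suggests a question about the design itself: how many factors can it carry before the alternation acquires a wrong fixed point?

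Earlier work on such questions falls into two groups. The first concerns the Gaussian likelihood. With spherical errors there are no spurious local maxima [3], and a benign landscape is also known for a formulation of heteroscedastic probabilistic PCA [4]. Neither model has an unknown error correlation. With diagonal error covariance, multiple solutions have long been observed [5, 6], and the algorithmic guarantees of [7] concern convergence to a stationary point. Uniqueness of the non-trivial population stationary point is known for one factor and for latent trees [8].

The second group concerns least squares recovery of low rank matrices. At the true rank, a restricted isometry constant below $1/2$ excludes spurious local minima, and this constant is sharp [9]; see [10, 11] for recent extensions. These results treat a different objective. Even for the least squares analogue of a study of $m$ twin pairs, the isometry condition needs $K<m/3$ (Remark 3).

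In this work I find the thresholds for the likelihood and for FALCO. Define

$$\kappa_j(r_1,r_2)=(r_1^{1/j}+r_2^{1/j})^j-r_1-r_2,\qquad j\in\{2,3\},$$

and suppose $k\ge K$ factors are fitted. General designs obey a square root law, $K<\kappa_2(m-k,m-K)$ (Theorem 1). Balanced designs obey the corresponding cube root law (Theorem 2). Theorem 3 transfers both laws to finite samples. To my knowledge, these are the first sharp thresholds for spurious solutions of a multi-factor likelihood with unknown error correlation.

Testing a stationarity condition in the direction of the estimation error is a standard device [12], and related inequalities for hard thresholding appear in [13]. The new ingredient is a trace inequality that uses a second test direction and counts the factors needed to cancel each one. Proofs are in the Supplementary Material.

## 2 Notation and the model

### 2.1 Notation

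For symmetric $M$, I write $\Lambda_i(M)$ for its $i$th largest eigenvalue and $M_+$ for its positive part. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. The orthogonal projection onto a subspace $\mathcal U$ is $P_{\mathcal U}$; I abbreviate $P_{\operatorname{im}(C)}$ to $P_C$ and set $P_C^\perp=I-P_C$. For $V\succ0$, let $M_V=V^{-1/2}MV^{-1/2}$ and $\mathcal B_V=\{B_V:B\in\mathcal B\}$.

A *$k$-tail* of a symmetric $X\in\mathbb R^{n\times n}$ is a pair $(Q,T)$, where $Q$ projects onto the span of orthonormal eigenvectors for $\Lambda_{k+1}(X),\dots,\Lambda_n(X)$ and $T=QX$. Ties may be broken in any way.

### 2.2 The model and the design

I condition on $C$, assume $L$ and $C$ have rank $K$, and take $b=\dim\mathcal B\ge2$. Let $\mathcal V$ be the set of positive definite members of $\mathcal B$, and assume $\bar V\in\mathcal V$. For $S=p^{-1}Y^TY$,

$$\mathbb E(S)=\bar V+H,\qquad H=C(p^{-1}L^TL)C^T.$$

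The non-zero eigenvalues of $H$ are $\lambda_1\ge\dots\ge\lambda_K$, and $\lambda_r=0$ for $r>K$. Any positive semidefinite $H$ of rank $K$ can occur.

Define the *replication number* of the design by

$$m=\min\{\dim\ker B:\ B\in\mathcal B,\ B\succeq0,\ B\text{ singular}\}.$$

If $V\in\mathcal V$ and $D\in\mathcal B_V$, then $\Lambda_1(D)I-D$ and $D-\Lambda_n(D)I$ are singular, positive semidefinite members of $\mathcal B_V$. Hence

$$\text{the largest and smallest eigenvalues of any }D\in\mathcal B_V\text{ have multiplicity at least }m.\tag{2}$$

In particular, $m\le n/2$. The following designs are the main examples.

(a) **Repeated measurements.** With $N$ independent individuals and any linear model $\mathcal A$ for the within-individual covariance, $\mathcal B=I_N\otimes\mathcal A$ and $m\ge N$.

(b) **Balanced designs.** Let $\mathbb S^d$ be the symmetric $d\times d$ matrices. I call $\mathcal B$ *balanced* if it is congruent to $\bigoplus_s(I_{N_s}\otimes\mathbb S^{d_s})$, and *commutative* if also every $d_s=1$. Summand $s$ consists of $d_s$ coordinate subspaces, or *strata*, of dimension $N_s$. Let $m_1\le m_2$ be the dimensions of the two smallest strata, so $m=m_1$. Twin pairs, balanced random intercepts and batch-specific variances are commutative. An unstructured multi-tissue covariance is balanced but not commutative. In standard form, these are quadratic subspaces in the sense of Seely [14].

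(c) **Twins and singletons.** For $m$ monozygotic pairs and $n_0$ unrelated individuals, $\mathcal B=\operatorname{span}(I,\Phi)$ with $\Phi=(I_m\otimes1_21_2^T)\oplus I_{n_0}$. The replication number is $m$ for every $n_0$, and the design is balanced when $n_0=0$.

## 3 The estimating equations

### 3.1 FALCO and the likelihood

Fix a fitted rank $k$. Given $V\in\mathcal V$, FALCO takes a $k$-tail $(Q,T)$ of $S_V-I$ and sets

$$\operatorname{im}(\hat C)=V^{1/2}\ker Q$$

[1, Proposition 1]. It then updates $V$ by restricted maximum likelihood (REML) with design matrix $\hat C$. I let this update range over all of $\mathcal V$; Remark 1 discusses constraints.

Call $V\in\mathcal V$ *$k$-stationary* if some $k$-tail of $S_V-I$ satisfies

$$\operatorname{Tr}(TB)=0\quad\text{for all }B\in\mathcal B_V.\tag{3}$$

Next, let $\ell(\Sigma)=\log|\Sigma|+\operatorname{Tr}(\Sigma^{-1}S)$. Up to constants, the negative profile log-likelihood is

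$$f_k(V)=\min\{\ell(V+G):G\succeq0,\ \operatorname{rank}G\le k\}.$$

By a classical calculation [3], [7, Proposition 2], any $k$-tail gives a minimizer

$$G=V^{1/2}\{(I-Q)(S_V-I)\}_+V^{1/2}.\tag{4}$$

If $S\succ0$, $\mu_i=\Lambda_i(S_V)$ and $\phi(\mu)=\mu-1-\log\mu$, then

$$f_k(V)=\ell(S)+\sum_{i\le k}\phi(\mu_i\wedge1)+\sum_{i>k}\phi(\mu_i).\tag{5}$$

A *spurious local maximum* of the likelihood is a local minimizer of $f_k$ that is not a global one. This notion, $k$-stationarity and $m$ are all invariant under a common congruence of $S$ and $\mathcal B$.

**Algorithm 1** (Alternating maximum likelihood). *Start from any $V\in\mathcal V$. Repeatedly compute $G$ from (4) and replace $V$ with a minimizer of $\ell(\cdot+G)$ over $\mathcal V$.*

**Proposition 1.** *Suppose $S\succ0$ and $k<m$. Every fixed point of FALCO's alternation and every local minimizer of $f_k$ is $k$-stationary. The iterates of Algorithm 1 exist and stay in a compact subset of $\mathcal V$, and all their limit points are $k$-stationary.*

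### 3.2 Intuition regarding spurious solutions

If $S=\bar V+H$, then $S_V-I=D+H_V$, where $D=\bar V_V-I$ is the error in $V$. Consider $m$ twin pairs, let $P_1,P_2$ project onto the two strata, and take $k=K=m-r$. Suppose $D=P_1-3P_2$ in suitable units.

Whatever the factors, $r$ directions in each stratum remain untouched in the tail. Their residuals, $1$ and $-3$, pull $V$ toward $\bar V$. Factors can offset this pull in two ways.

- A very strong factor split evenly between the strata is removed. It leaves behind a direction with residual $-1$, shared equally by the strata.
- A moderate factor inside the second stratum raises a residual from $-3$ to as much as $1$ without being removed.

It takes $2r$ factors of the first kind to cancel the first stratum's total, and then $4r$ of the second kind to cancel the second's. Thus $K=6r$, or $K=6m/7$. Theorem 2 shows that no other arrangement needs fewer factors.

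## 4 Theoretical guarantees

### 4.1 General designs

**Theorem 1.** *Let $S=\bar V+H$ and $K\le k<m$.*

*(a) If $K<\kappa_2(m-k,m-K)$, then $\bar V$ is the only $k$-stationary point.*

*(b) If $K>\kappa_2(m-k,m-K)$, then for $m$ twin pairs and sufficiently many singletons there exist $\bar V$ and $H$ for which the likelihood has a spurious local maximum. When $k=K$, it is enough that $(3K-2m)(n-K)>K^2$.*

Since $\kappa_2(r,r)=2r$, the threshold at $k=K$ is $2m/3$. Part (a) places no condition on $b$, on $\lambda_1,\dots,\lambda_K$ or on $\operatorname{im}(C)$. By Proposition 1, it implies that Algorithm 1 converges to $\bar V$ from every starting point.

**Remark 1.** The proof of (a) shows that the REML objective strictly increases from any $V\ne\bar V$ in the direction $\bar V-V$. Restricting FALCO to a convex parameter set that contains $\bar V$, as in [1], therefore creates no new fixed point.

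### 4.2 Balanced designs

**Theorem 2.** *Let $\mathcal B$ be any balanced design, $S=\bar V+H$ and $K\le k<m_1$.*

*(a) If $K<\kappa_3(m_1-k,m_2-K)$, then $\bar V$ is the only $k$-stationary point.*

*(b) If $K\ge\kappa_3(m_1-k,m_2-K)+1$, then there exist $\bar V$ and $H$ for which there is a second $k$-stationary point. If the design is commutative, this point can be taken to be a spurious local maximum.*

Thus each balanced design has a threshold that depends only on its two smallest strata. Since $\kappa_3(r,r)=6r$, it equals $6m/7$ when $m_1=m_2=m$ and $k=K$. Comparing Theorems 1(b) and 2(a) shows that adding unrelated individuals to a twin study can make spurious maxima possible.

**Remark 2.** These spurious maxima are not a failure of identifiability. If $K<m$ and $V\in\mathcal V$ satisfies $V\preceq\bar V+H$, then $\bar V_V-I$ has at most $K$ negative eigenvalues, and so has none by (2). Hence $\bar V$ uniquely maximizes $\log|V|$ subject to $V\preceq S$, a convex program akin to minimum trace factor analysis [15]. In a balanced design, identifiability first fails at $K=m$, where $H$ can belong to $\mathcal B$.

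**Remark 3.** The least squares analogue of our problem observes $H$ through the projection onto $\mathcal B^\perp$. For $m$ twin pairs and $2K\le m$, this map preserves matrices with zero diagonal blocks. It multiplies the squared norm of a rank $2K$ projection inside one stratum by $1-2K/m$. The isometry condition of [9] requires this factor to exceed $1/3$, that is, $K<m/3$. For $K\ge m/2$, no restricted isometry property of order $2K$ holds.

**Remark 4.** Both thresholds decrease in $k$, so fitting extra factors can create spurious maxima. For twin pairs with $k=m-1$, about $3m^{2/3}$ true factors are enough. A harmful effect of extra rank was found for the matrix LASSO in [10].

### 4.3 The accuracy of all sample solutions

Now let $S=p^{-1}Y^TY$ and $\bar k=k\vee K$. The design, $b$, $K$ and $k$ may all vary with $n$, while $c>1$ is a fixed constant.

**Assumption 1.** *$n\to\infty$, $n/p\to0$ and $c^{-1}I\preceq\bar V\preceq cI$. Further, $\operatorname{vec}(E)=A\xi$, where $A$ is non-random, $\|A\|\le c$, and $\xi$ has independent, mean zero entries with sub-Gaussian norm at most $c$. Lastly, $(K-k)_+(1+\lambda_{k+1})=o(n)$.*

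The error model is that of [1, Assumption 3(b)(i)] and allows dependence between genes. The last condition is empty if $k\ge K$. Otherwise it allows weak factors to be left out, as they are at the Oracle rank of [1].

**Assumption 2.** *One of the following holds.*

*(a) $\bar k<m$ and $K\le\kappa_2(m-\bar k,m-K)-n/c$.*

*(b) The design is balanced, $\bar k<m_1$ and $K\le\kappa_3(m_1-\bar k,m_2-K)-n/c$.*

*(c) $\|B\|_F^2\ge n\|B\|^2/c$ for all $B\in\mathcal B$, $\bar k\le n/(8c^5)$, and only stationary points with $c^{-1}I\preceq V\preceq cI$ are considered.*

Case (c) has no sharp constant, but needs no replication. For suitable $c$, it covers every design and parameter space permitted by Assumptions 1 and 2 of [1].

**Theorem 3.** *Under Assumptions 1 and 2, uniformly over all $k$-stationary points $\hat V$,*

$$\|\hat V-\bar V\|=O_P\left\{\frac{\bar k+b^{1/2}}{(np)^{1/2}}+\frac{(K-k)_+\lambda_{k+1}}{n}\right\}.\tag{6}$$

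*If $k\ge K\ge1$, the corresponding factor estimates uniformly satisfy*

$$\|P_{\hat C}^\perp P_C\|=O_P\{(n/p)^{1/2}(\lambda_K^{-1/2}+\lambda_K^{-1})\}.\tag{7}$$

**Remark 5.** Theorem 4 of [1] gives the rate $n^{-1}$ for FALCO's estimate of $\bar V$ when $b$, $K$ and the omitted eigenvalues are bounded and $\lambda_1\lesssim n$. When $n/p\to0$, (6) gives that rate for every solution, and improves it to $(np)^{-1/2}$ if $k\ge K$ is bounded. It also allows $K\asymp n$ and arbitrary $\lambda_1$. The order in (7) is the one shown in [16] to be minimax when the errors are white.

## 5 Application to three designs

The statements below concern the population equations and follow by evaluating $\kappa_2$ and $\kappa_3$.

After intercepts are removed, the simulation design of [1, Section 6] is $I_{59}\otimes\mathbb S^3$, with $K=35$. Since $\kappa_3(2,24)>45$, the solution is unique for every fitted rank $35\le k\le57$. For $k=K$, this design always has a unique solution if $K\le50$, and can have several if $51\le K\le58$.

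The doxorubicin experiment of [1, Section 7] has a random intercept, five dose-specific variances and $m=44$. Theorem 1 gives uniqueness whenever $k=K\le29$.

Lastly, consider 50 twin pairs and $K=40$. Since $\kappa_3(5,10)>42$ and $\kappa_3(4,10)<39$, spurious maxima are impossible for $40\le k\le45$ and possible for $46\le k\le49$. With 21 singletons added, they are possible already at $k=40$.

## 6 Discussion

Below the thresholds found here, no starting value can lead FALCO to a wrong population fixed point. The thresholds can be computed from the design before any data are collected.

The results have three limitations. First, I have determined FALCO's fixed points, but have proved convergence only for Algorithm 1. Second, in non-commutative balanced designs I have not shown that the extra stationary points are local maxima. Third, the thresholds are for the worst configuration of factors, and randomly oriented factors may well allow larger $K$.

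## References

[1] C. McKennan. Factor analysis in high dimensional biological data with dependent observations. arXiv:2009.11134, 2020.

[2] C. McKennan and D. Nicolae. Estimating and accounting for unobserved covariates in high dimensional correlated data. arXiv:1808.05895, 2018.

[3] M. E. Tipping and C. M. Bishop. Probabilistic principal component analysis. *J. R. Stat. Soc. B* 61, 1999.

[4] P. Wang, P. Chen, R. Jiang and L. Balzano. On the benign optimization landscape and geometry of heteroscedastic probabilistic PCA. arXiv:2606.27189, 2026.

[5] D. B. Rubin and D. T. Thayer. EM algorithms for ML factor analysis. *Psychometrika* 47, 1982.

[6] E. Gross, S. Petrović, D. Richards and D. Stasi. The multiple roots phenomenon in maximum likelihood estimation for factor analysis. arXiv:1702.04477, 2017.

[7] K. Khamaru and R. Mazumder. Computation of the maximum likelihood estimator in low rank factor analysis. arXiv:1801.05935, 2018.

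[8] Y. Dagan, C. Daskalakis and A. V. Kandiros. EM's convergence in Gaussian latent tree models. arXiv:2211.11904, 2022.

[9] R. Y. Zhang. Sharp global guarantees for nonconvex low-rank recovery in the noisy overparameterized regime. arXiv:2104.10790, 2021.

[10] A. D. McRae and R. Y. Zhang. Sharp recovery and landscape guarantees for the nonconvex matrix LASSO. arXiv:2604.19381, 2026.

[11] A. D. McRae. Low-rank matrix recovery landscapes beyond RIP with application to rank-one measurements. arXiv:2609.06146, 2026.

[12] R. Ge, C. Jin and Y. Zheng. No spurious local minima in nonconvex low rank problems: a unified geometric analysis. *ICML*, 2017.

[13] H. Liu and R. F. Barber. Between hard and soft thresholding: optimal iterative thresholding algorithms. *Inf. Inference* 9, 2020.

[14] J. Seely. Quadratic subspaces and completeness. *Ann. Math. Statist.* 42, 1971.

[15] J. Saunderson, V. Chandrasekaran, P. A. Parrilo and A. S. Willsky. Diagonal and low-rank matrix decompositions, correlation matrices, and ellipsoid fitting. *SIAM J. Matrix Anal. Appl.* 33, 2012.

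[16] T. T. Cai and A. Zhang. Rate-optimal perturbation bounds for singular subspaces with applications to high-dimensional statistics. *Ann. Statist.* 46, 2018.

[17] M. Rudelson and R. Vershynin. Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.* 18, 2013.

---

# Supplementary material

## S1 Proof of Proposition 1

Fix $V\in\mathcal V$ and a $k$-tail $(Q,T)$ of $S_V-I$. Write $Q=WW^T$ with $W^TW=I_{n-k}$. The columns of $F=V^{-1/2}W$ span $\operatorname{im}(\hat C)^\perp$. Up to a constant, the REML objective at $V'$ is therefore

$$-\log|F^TV'F|-\operatorname{Tr}\{(F^TV'F)^{-1}F^TSF\}.$$

Since $F^TVF=I$, its derivative at $V$ in the direction $B$ is $\operatorname{Tr}(TB_V)$. So FALCO's fixed points satisfy (3).

Let $G$ be as in (4) and put $\tilde T=S_V-I-G_V$. Then $G_V\tilde T=0$, and

$$\frac{d}{dt}\ell(V+G+tB)\Big|_{t=0}=-\operatorname{Tr}(\tilde TB_V).\tag{S1}$$

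If the $k$ largest eigenvalues of $S_V$ are at least 1, then $\tilde T=T$. Otherwise $\tilde T$ is negative semidefinite and non-zero, so (S1) does not vanish at $B=V$. Consequently, (3) holds whenever $V$ is a critical point of $\ell(\cdot+G)$. Now $f_k\le\ell(\cdot+G)$ with equality at $V$. A local minimizer of $f_k$ therefore satisfies (3), and does so for *every* $k$-tail.

Consider the pairs $(V,G)$ with $V\in\mathcal B$, $V\succeq0$, $G\succeq0$, $\operatorname{rank}G\le k$, $V+G\succ0$ and $\ell(V+G)\le t$. Since $S\succ0$, they form a compact set. On it $V\succ0$, because a singular $V$ has nullity at least $m>k$. Hence $f_k$ and $\ell(\cdot+G)$ have compact sublevel sets in $\mathcal V$, and Algorithm 1 is well defined and stays in one of them.

Suppose its iterates $(V_i,Q_i,G_i)$ converge to $(V,Q,G)$ along a subsequence. Then $Q$ defines a $k$-tail at $V$, and (4) holds. The values $\ell(V_i+G_i)$ decrease to $\ell(V+G)$, and $\ell(V_{i+1}+G_{i+1})\le\ell(V'+G_i)$ for every $V'\in\mathcal V$. In the limit, $V$ minimizes $\ell(\cdot+G)$, so it is $k$-stationary. ∎

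## S2 A trace inequality for tails

The lemma includes a perturbation $Z$, which is needed only for Theorem 3. When $Z=0$, let $\theta\to0$ to remove the error terms.

**Lemma S1.** *Let $X=D+Z+H$ be a sum of symmetric $n\times n$ matrices, where $\|D\|=1$, $\|Z\|\le\theta^3$ for some $\theta\in(0,1/2]$, $H\succeq0$ and $\operatorname{rank}H\le K\le k$. Put $\alpha=\Lambda_1(D)\vee0$ and $\beta=\{-\Lambda_n(D)\}\vee0$. Let $r_1\ge1$ and $1\le r_2\le n-k$ be integers such that*

- *if $\alpha>0$, the eigenvalue $\alpha$ of $D$ has multiplicity at least $k+r_1$;*
- *if $\beta>0$, the eigenvalue $-\beta$ has multiplicity at least $K+r_2$.*

*For an absolute constant $c_0$, every $k$-tail $(Q,T)$ of $X$ satisfies the following.*

*(a) $\operatorname{Tr}(TD)\ge r_1\alpha^2+r_2\beta^2-K\alpha\beta-c_0n\theta$.*

*(b) If $\alpha\beta>0$, let $P$ project onto $\ker(D-\alpha I)$, and put $x=(1+\beta/\alpha)^{1/2}-1$ and $\omega=2(\alpha+\beta)/x$. Then*

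$$\operatorname{Tr}\{T(D+\omega P)\}\ge\alpha\beta\{\kappa_3(r_1,r_2)-K\}-c_0(1+\omega)n\theta.$$

*Proof.* Put $\zeta=\theta^3$. All implied constants are absolute. Weyl's inequalities give $-(\beta+\zeta)Q\preceq T\preceq(\alpha+\zeta)Q$. Thus $\|T\|\le2$ and $\|QHQ\|\le4$.

If $\beta=0$, then $D\succeq0$, so $\operatorname{Tr}(TD)\ge\|QDQ\|_F^2-n\zeta\ge r_1\alpha^2-n\zeta$. If $\alpha=0$, then

$$\operatorname{Tr}(TD)=\|T\|_F^2-\operatorname{Tr}(TQHQ)-\operatorname{Tr}(TZ)\ge\|T\|_F^2-O(n\zeta),$$

and the $r_2$ smallest eigenvalues of $X$ lie in the tail and are at most $-\beta+\zeta$. This proves (a) in both cases. From now on $\alpha\beta>0$, and $1\le\alpha+\beta\le2$.

**Step 1: remove the top directions that lie in the tail.** The space $\mathcal U=\operatorname{im}Q\cap\operatorname{im}P$ has dimension at least $r_1$. Let $R=Q-P_{\mathcal U}$, and write $M'=RMR$ for any $M$. Then $QDQ=\alpha P_{\mathcal U}+D'$ and $QPQ=P_{\mathcal U}+P'$. Since $\operatorname{Tr}(XP_{\mathcal U})\ge r_1\alpha-n\zeta$,

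$$\operatorname{Tr}(TD)\ge r_1\alpha^2+\operatorname{Tr}(X'D')-n\zeta,\qquad\operatorname{Tr}(TP)\ge r_1\alpha+\operatorname{Tr}(X'P')-n\zeta.\tag{S2}$$

**Step 2: bound $\operatorname{Tr}(TP)$.** Let $\mathcal Z\subseteq\operatorname{im}R$ be the span of the eigenvectors of $P'$ with eigenvalues above $\theta^2$. Let $-\sigma_1,\dots,-\sigma_q$ be all the negative eigenvalues of $P_{\mathcal Z}X'P_{\mathcal Z}$, with orthonormal eigenvectors $z_1,\dots,z_q$. Then

$$\operatorname{Tr}(X'P')\ge-\sum_i\sigma_i\,z_i^TPz_i-2n\theta^2.$$

Because $X\succeq(\alpha+\beta)P-(\beta+\zeta)I$, we have $(\alpha+\beta)z_i^TPz_i\le\beta-\sigma_i+\zeta$. Therefore

$$\operatorname{Tr}(TP)\ge r_1\alpha-\sum_{i=1}^q\frac{\sigma_i(\beta-\sigma_i)}{\alpha+\beta}-O(n\theta).\tag{S3}$$

For later use, every unit vector $z\in\mathcal Z$ can be written as

$$z=Ru=Qu,\qquad u\in\operatorname{im}P,\quad\|u\|\le\theta^{-1}.\tag{S4}$$

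Indeed, $u=P(P')^\dagger z$ satisfies $Ru=z$, $P_{\mathcal U}u=0$ and $\|u\|^2=z^T(P')^\dagger z$.

**Step 3: bound $\operatorname{Tr}(X'D')$.** Let $\mathcal Y=\operatorname{im}(RH)=\operatorname{im}(H')$, which has dimension at most $K$, and let $J=(P_{\mathcal Y}X'P_{\mathcal Y})_+$. Then $\operatorname{Tr}\{(X'-J)J\}=0$ and $\operatorname{Tr}\{(X'-J)H'\}\le0$. Hence

$$\begin{aligned}\operatorname{Tr}(X'D')&=\operatorname{Tr}\{(X'-J)(X'-H'-Z')\}+\operatorname{Tr}(JD')\\&\ge\|X'-J\|_F^2-\beta\operatorname{Tr}J-O(n\zeta).\end{aligned}\tag{S5}$$

Choose an $r_2$-dimensional subspace $\mathcal W$ of $\ker(D+\beta I)\cap\ker H$. A unit vector $v\in\mathcal W$ is orthogonal to $\operatorname{im}P$, so $Rv=Qv$, and it satisfies $\|(X+\beta I)v\|\le\zeta$. On $\ker Q$, the eigenvalues of $X+\beta I$ are at least $\alpha+\beta-\zeta\ge1/2$. It follows that $\|v-Qv\|\le2\zeta$. Thus

$$v^TX'v=v^TQXv=-\beta+O(\zeta),$$

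and (S4) gives $|v^Tz_i|=|(Qv-v)^Tu|\le2\theta^2$.

Take $W=\beta P_{\mathcal W}+\sum_i\sigma_iz_iz_i^T\succeq0$. Expanding $\|X'-J+W\|_F^2\ge0$ and using $\operatorname{Tr}(JW)\ge0$ yields

$$\|X'-J\|_F^2\ge-2\operatorname{Tr}(X'W)-\|W\|_F^2\ge r_2\beta^2+\sum_i\sigma_i^2-O(n\theta).\tag{S6}$$

**Step 4: each $z_i$ uses up one factor.** I claim that

$$\operatorname{Tr}J\le(K-q)\alpha+O(n\theta).\tag{S7}$$

Since $J\preceq(\alpha+\zeta)P_{\mathcal Y}$, this is immediate if $q=0$ or $\alpha<4\theta$. Otherwise, let $\Gamma=(\alpha+\zeta)R-X'\succeq0$ and take a unit vector $z\in\operatorname{span}(z_1,\dots,z_q)$. Then $\|\Gamma z\|\ge z^T\Gamma z>\alpha+\zeta$. By (S4) and $RXQ=RX$,

$$\Gamma z=R\{(\alpha+\zeta)I-X\}u=-RHu+R(\zeta I-Z)u.$$

So $y=\Gamma z/\|\Gamma z\|$ lies within $2\theta^2/\alpha\le\theta/2$ of $\mathcal Y$. By log-convexity of moments,

$$y^T\Gamma y=\frac{z^T\Gamma^3z}{z^T\Gamma^2z}\ge z^T\Gamma z>\alpha+\zeta,$$

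which means $y^TX'y<0$.

As $z$ varies, $y$ ranges over the unit sphere of a $q$-dimensional space. The projection of that space onto $\mathcal Y$ again has dimension $q$, and on it the Rayleigh quotient of $X'$ is at most $O(\theta)$. By the Courant–Fischer theorem, the compression of $X'$ to $\mathcal Y$ has $q$ eigenvalues that are at most $O(\theta)$. The others number at most $K-q$ and are at most $\alpha+\zeta$. This proves (S7).

**Step 5: combine the bounds.** By (S2) and (S5)–(S7),

$$\operatorname{Tr}(TD)\ge r_1\alpha^2+r_2\beta^2-K\alpha\beta+\sum_{i=1}^q(\sigma_i^2+\alpha\beta)-O(n\theta),\tag{S8}$$

which proves (a). For (b), add $\omega$ times (S3) to (S8). Since $\beta=\alpha(x^2+2x)$, index $i$ contributes

$$\sigma_i^2+\alpha\beta-\frac2x\sigma_i(\beta-\sigma_i)=\Big(1+\frac2x\Big)(\sigma_i-\alpha x)^2\ge0.$$

Also $\alpha^2+\omega\alpha=\alpha\beta(2/x+1/x^2)$. The remaining main terms therefore equal

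$$\alpha\beta\{r_1(1+1/x)^2+r_2(1+x)^2-r_1-r_2-K\}.$$

With $w=x/(1+x)$, the first two terms in braces are $r_1/w^2+r_2/(1-w)^2$. By Hölder's inequality, this is at least $(r_1^{1/3}+r_2^{1/3})^3$. ∎

## S3 Proofs of Theorems 1(a) and 2(a)

At $V=\bar V$, every $k$-tail has $T=0$, so $\bar V$ is $k$-stationary. Suppose $V\ne\bar V$ is also $k$-stationary. Divide $S_V-I=(\bar V_V-I)+H_V$ by $\|\bar V_V-I\|$. This puts it in the form of Lemma S1, with $Z=0$ and $D\in\mathcal B_V$. By (2), we may take $r_1=m-k$ and $r_2=m-K$, so

$$0=\operatorname{Tr}(TD)\ge r_1\alpha^2+r_2\beta^2-K\alpha\beta.\tag{S9}$$

If $K<2(r_1r_2)^{1/2}=\kappa_2(r_1,r_2)$, the right side is positive. This contradiction proves Theorem 1(a).

For Theorem 2(a), put the design in its standard form. Then $\mathcal B_V=\mathcal B$, and $\mathcal B$ contains the spectral projections of its members, so $D+\omega P\in\mathcal B_V$. Inequality (S9) forces $\alpha\beta>0$.

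The multiplicities $n_1$ of $\alpha$ and $n_2$ of $-\beta$ are sums of dimensions of disjoint, non-empty sets of strata. So $(n_1,n_2)$ dominates either $(m_1,m_2)$ or $(m_2,m_1)$. The function

$$\kappa_3(r_1,r_2)=3(r_1^{2/3}r_2^{1/3}+r_1^{1/3}r_2^{2/3})$$

is increasing, symmetric and concave. The point $(m_2-k,m_1-K)$ lies on the segment from $(m_1-k,m_2-K)$ to its transpose. Hence

$$\kappa_3(n_1-k,n_2-K)\ge\kappa_3(m_1-k,m_2-K).\tag{S10}$$

Lemma S1(b), with $r_1=n_1-k$ and $r_2=n_2-K$, now gives $\operatorname{Tr}\{T(D+\omega P)\}>0$. This contradicts (3). ∎

## S4 Proofs of Theorems 1(b) and 2(b)

### S4.1 A criterion for a spurious maximum

**Lemma S2.** *Let $\mathcal B=\operatorname{span}(I,D_0)$, $K\le k<m$, and let $H_0\succeq0$ have rank $K$. Suppose a $k$-tail $(Q,T_0)$ of $D_0+H_0$ satisfies*

$$(n-k)\operatorname{Tr}(T_0D_0)<\operatorname{Tr}(T_0)\operatorname{Tr}(QD_0).\tag{S11}$$

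*Then for every small $h>0$ there is a $\bar V\in\mathcal V$ such that the likelihood for $S=\bar V+hH_0$ has a spurious local maximum $V^*$.*

*Proof.* Let $\tau=\operatorname{Tr}(T_0)/(n-k)$, $D=D_0-\tau I$ and $T=T_0-\tau Q$. Then $(Q,T)$ is a $k$-tail of $D+H_0$, with $\operatorname{Tr}T=0$ and $\operatorname{Tr}(TD)<0$. By Lemma S1(a), $D$ is indefinite. Every member of $\mathcal V$ therefore has the form $\sigma(I+tD)$ with $\sigma>0$.

Set $\bar V=I+hD$, and let $\mathcal V_-$ be the part of $\mathcal V$ on which $t\le0$. By the compactness shown in Section S1, $f_k$ attains its minimum over $\mathcal V_-$ at some $V^*$.

On the ray $t=0$, $f_k$ is minimized when $\sigma$ is the mean of the $n-k$ smallest eigenvalues of $S$ [3]. This mean is 1, since $\operatorname{Tr}T=0$. In particular, the $k$ largest eigenvalues of $S$ are at least 1. By (S1), the derivative of $\ell(\cdot+G)$ at $I$ in the direction $-D$ is $h\operatorname{Tr}(TD)<0$. Thus $f_k$ takes smaller values in $\mathcal V_-$ than anywhere on the ray. So $V^*$ has $t<0$ and is a local minimizer over $\mathcal V$.

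The global minimum is $f_k(\bar V)=\ell(S)$. If $V^*$ attained it, then $\bar V-V^*=G^*-hH_0$ for some $G^*\succeq0$ of rank at most $k$. This non-zero matrix would have fewer than $m$ eigenvalues of each sign, contradicting (2). ∎

**Remark S1.** The minima of $f_k$ over $\mathcal V$, over $\mathcal V_-$ and over the ray are strictly ordered and continuous in $S$. A spurious maximum therefore exists for all $S$ in a neighborhood of the one constructed. It does not depend on the tied eigenvalues used below.

### S4.2 Twins and singletons

Here $\Phi-I=P_1-P_2$, where $P_1,P_2$ are mutually orthogonal projections of rank $m$. Whitening by $I+\rho(P_1-P_2)$, with $|\rho|<1$, turns $\mathcal B$ into $\operatorname{span}(I,D_0)$, where

$$D_0=P_1-\beta P_2,\qquad\beta=(1+\rho)/(1-\rho).$$

Let $r_1=m-k$ and $r_2=m-K$, and choose $\rho$ so that $\beta=(r_1/r_2)^{1/2}$.

Let $H_0$ be $1+\beta$ times the projection onto a $K$-dimensional subspace of $\operatorname{im}P_2$. The largest eigenvalue of $D_0+H_0$ is 1, so we may take $\ker Q\subseteq\operatorname{im}P_1$. Then

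$$\operatorname{Tr}(T_0D_0)=r_1+r_2\beta^2-K\beta=\beta\{\kappa_2(r_1,r_2)-K\}<0,$$

$$\operatorname{Tr}T_0=r_1-r_2\beta+K,\qquad\operatorname{Tr}(QD_0)=r_1-r_2\beta-K\beta.$$

None of these depends on $n_0$, so (S11) holds for large $n_0$. If $k=K$, then $\beta=1$ and (S11) reads $(n-K)(2m-3K)<-K^2$. Lemma S2 proves Theorem 1(b). ∎

### S4.3 Balanced designs

**Two commutative strata.** Let $P_1,P_2$ project onto the strata. Put $r_1=m_1-k$, $r_2=m_2-K$, and

$$x=(r_1/r_2)^{1/3},\qquad\beta=x^2+2x,\qquad D_0=P_1-\beta P_2,\qquad q=\lceil r_1(1+x)/x^2\rceil.$$

We have $\kappa_3(r_1,r_2)=r_1(1+x)/x^2+r_1/x+r_2\beta$, so the hypothesis gives

$$K-q-r_1/x-r_2\beta>0.\tag{S12}$$

Let $\sigma(w)=\beta-(1+\beta)w$. The product $w\sigma(w)$ equals $x^2/(1+x)$ at $w=x/(1+x)$ and vanishes at $w=\beta/(1+\beta)$. Choose $w$ between these values such that $qw\sigma(w)=r_1$. Then $(1-w)/w\le1/x$.

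Choose distinct coordinate vectors $e_1,\dots,e_q$ in the first stratum and $e'_1,\dots,e'_K$ in the second. With $g_i=(1-w)^{1/2}e_i-w^{1/2}e'_i$, define

$$H_0=t\sum_{i\le q}g_ig_i^T+(1+\beta)\sum_{q<i\le K}e'_i(e'_i)^T.$$

Let $t\to\infty$. On $\operatorname{span}(e_i,e'_i)$, one eigenvalue of $D_0+H_0$ diverges. The other tends to $-\sigma(w)$, and its eigenvector tends to $w^{1/2}e_i+(1-w)^{1/2}e'_i$. All remaining eigenvalues are $1$ or $-\beta$.

Form the tail by deleting the $q$ diverging eigenvalues and $k-q$ unused coordinates of the first stratum. For $t_j=\operatorname{Tr}(T_0P_j)$,

$$t_1\to r_1-qw\sigma(w)=0,\qquad t_2\to K-q-r_2\beta-r_1(1-w)/w,$$

and the second limit is positive by (S12). With $a_j=\operatorname{Tr}(QP_j)$, the left side of (S11) minus the right side equals $(1+\beta)(a_2t_1-a_1t_2)$. Since $a_1\ge r_1$, this is negative for large $t$. Lemma S2 supplies a spurious local maximum $V^*$.

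**More commutative strata.** Apply the construction to the two smallest strata. At $V^*$, the tail has trace zero by (3), and is non-zero by (5). Hence $\Lambda_k(S_{V^*})>1$. Extend $\bar V$ and $V^*$ by the identity, and $H$ by zero, to the other strata.

Near the extended $V^*$, the $k$ largest eigenvalues of $S_V$ still come from the first two strata. By (5), $f_k-\ell(S)$ is then its two-stratum counterpart plus $\sum_sN_s\phi(1/v_s)$, where the $v_s$ are the variances of the other strata. This sum is minimized at $v_s=1$, so $V^*$ remains a spurious local maximum.

**Non-commutative designs.** The diagonal members of $\mathcal B$ form a commutative design with the same strata. Apply the preceding construction to it. If the two chosen strata belong to one summand $I_N\otimes\mathbb S^d$, take $e_i$ from individual $i$ and $e'_i$ from individual $i+1$. This is possible because $K<N$.

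The matrix $S_{V^*}$ is block diagonal, with blocks $\{e_i,e'_i\}$ for $i\le q$ and single coordinates. Choose a tail with the same block structure. By Section S1, $T$ is orthogonal to all diagonal members of $\mathcal B$. The off-diagonal entries of members of $\mathcal B$ only join coordinates of the same individual within a summand, and $T$ vanishes at those entries. Since $\mathcal B_{V^*}=\mathcal B$, (3) holds at $V^*\ne\bar V$. This completes the proof of Theorem 2(b). ∎

## S5 Proof of Theorem 3

### S5.1 Reduction to a deterministic problem

Put $\epsilon=(n/p)^{1/2}$, $k_0=\bar k-k$ and $\nu=k_0\lambda_{k+1}/n$, so that $\epsilon,\nu\to0$. Let the columns of $U$ be an orthonormal basis of $\operatorname{im}L$, and define

$$\Psi_0=p^{-1/2}CL^TU,\qquad\Psi_1=p^{-1/2}E^TU,\qquad\Psi=\Psi_0+\Psi_1,\qquad Z_0=p^{-1}E^TE-\bar V.$$

Then $\Psi_0\Psi_0^T=H$. Because $(I-UU^T)Y=(I-UU^T)E$, we have exactly

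$$S=\bar V+Z+\hat H,\qquad Z=Z_0-\Psi_1\Psi_1^T,\qquad\hat H=\Psi\Psi^T.$$

The matrix $\hat H$ has rank at most $K$ and absorbs every term that depends on the factor strengths.

The Hanson–Wright inequality [17] states that, for some $c'>0$ depending only on $c$,

$$\mathbb P\{|\xi^TM\xi-\mathbb E(\xi^TM\xi)|>t\}\le2\exp\{-c'\min(t^2/\|M\|_F^2,\ t/\|M\|)\}.$$

Apply it to $M=A^T(vv^T\otimes I_p)A$, with $v$ in a $1/4$-net of the unit sphere of size at most $9^n$. Since $\|M\|\le c^2$ and $\|M\|_F\le c^2p^{1/2}$, this gives $\|Z_0\|=O_P(\epsilon)$.

For unit vectors $u,v$, the variable $u^TU^TEv$ has bounded sub-Gaussian norm. Nets for $u$ and $v$ then give $\|\Psi_1\|=O_P(\epsilon)$.

Hanson–Wright also gives $\mathbb E[\{\operatorname{Tr}(Z_0F)\}^2]\lesssim\|F\|_F^2/p$ for fixed symmetric $F$. Summing over an orthonormal basis of $\bar V^{-1}\mathcal B\bar V^{-1}$ shows that, uniformly in $B\in\mathcal B$,

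$$|\operatorname{Tr}(Z_0\bar V^{-1}B\bar V^{-1})|\le O_P\{(b/p)^{1/2}\}\|B\|_F.\tag{S13}$$

Work on an event, of probability arbitrarily close to one, on which these three bounds hold with fixed constants. The rest of the proof is deterministic, and all its bounds are uniform over stationary points.

Let $V$ be $k$-stationary with tail $(Q,T)$. Put $D=\bar V_V-I$, $\Delta=\|D\|$ and $\zeta=\|Z_V\|$. Since $V^{-1}\preceq(1+\Delta)\bar V^{-1}$, we have $\zeta\lesssim(1+\Delta)\epsilon$.

Delete the $k_0$ largest tail eigenvalues to obtain a $\bar k$-tail $(\bar Q,\bar T)$ of $X=D+Z_V+\hat H_V$. Each deleted eigenvalue has modulus at most $\Delta+\zeta+\Lambda_{k+1}(\hat H_V)$, and

$$\Lambda_{k+1}(\hat H_V)\lesssim(1+\Delta)(\lambda_{k+1}+\epsilon^2).$$

By (3) and the last part of Assumption 1,

$$|\operatorname{Tr}(\bar TB)|\lesssim\{o(n)\Delta+k_0\epsilon+n\nu\}\|B\|,\qquad B\in\mathcal B_V.\tag{S14}$$

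I also need one elementary bound. We have $\|\bar QD\bar Q\|_F^2\ge\|D\|_F^2-2\bar k\Delta^2$. The matrix $\bar Q\hat H_V\bar Q$ has rank at most $K$ and norm at most $2(\Delta+\zeta)$. The matrix $D-\bar QD\bar Q$ has rank at most $2\bar k$ and norm at most $2\Delta$. Expanding $\bar T=\bar QX\bar Q$ therefore gives

$$\operatorname{Tr}(\bar TD)\ge\|D\|_F^2-4\bar k\Delta^2-6\bar k\zeta\Delta+\operatorname{Tr}(Z_VD).\tag{S15}$$

### S5.2 Every stationary point is close to $\bar V$

I first show that

$$\Delta\lesssim\epsilon+\nu.\tag{S16}$$

Under Assumption 2(c), $\|D\|_F^2\ge n\Delta^2/c^5$ and $4\bar k\le n/(2c^5)$. Also $|\operatorname{Tr}(Z_VD)|\le n\zeta\Delta$. So (S16) follows from (S14) and (S15).

Under Assumption 2(a) or (b), the relevant $\kappa_j$ is at least $n/c$. Both its arguments are at most $n$, so $m-\bar k\ge\delta n$ for a constant $\delta>0$.

Suppose $\Delta\ge\eta^{-1}(\epsilon+\nu)$ for a small constant $\eta$. For large $n$, we then have $\zeta/\Delta\lesssim\eta$, and (S14) becomes

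$$|\operatorname{Tr}(\bar TB)|/\Delta\lesssim n\eta\|B\|,\qquad B\in\mathcal B_V.\tag{S17}$$

Apply Lemma S1 to $X/\Delta$ at rank $\bar k$, with $\theta\asymp\eta^{1/3}$. Recall that $\alpha\vee\beta=1$. There are two cases.

- If $\alpha\beta\le\delta/2$, part (a) gives $\operatorname{Tr}(\bar TD)/\Delta^2\ge\delta n/2-c_0n\theta$.
- If $\alpha\beta>\delta/2$, then $\omega\lesssim1$. Under Assumption 2(a), use part (a) and $r_1\alpha^2+r_2\beta^2\ge\kappa_2(r_1,r_2)\alpha\beta$. Under Assumption 2(b), use part (b) and (S10). Either way, some $B\in\mathcal B_V$ with $\|B\|\lesssim1$ satisfies $\operatorname{Tr}(\bar TB)/\Delta\ge\delta n/(2c)-O(n\theta)$.

Both cases contradict (S17) when $\eta$ is small enough. This proves (S16).

### S5.3 The rates

By (S16), $\Delta\to0$, $\zeta\lesssim\epsilon$ and $\|V-\bar V\|\asymp\Delta$. In all three cases of Assumption 2, $\|D\|_F^2\gtrsim n\Delta^2$; in (a) and (b) this follows from (2).

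For $B=\bar V-V$, we have $\operatorname{Tr}(Z_VD)=\operatorname{Tr}(ZV^{-1}BV^{-1})$. Replacing both copies of $V^{-1}$ with $\bar V^{-1}$ changes this by $O(n\epsilon\Delta^2)$. Then (S13) and $\operatorname{rank}\Psi_1\le K$ give

$$|\operatorname{Tr}(Z_VD)|\lesssim(nb/p)^{1/2}\Delta+K\epsilon^2\Delta+n\epsilon\Delta^2.$$

Substitute this and (S14) into (S15), and use (S16) to bound $\bar k\Delta^2$. The result is

$$n\Delta^2\lesssim\{\bar k\epsilon+(nb/p)^{1/2}+n\nu\}\Delta+o(n)\Delta^2,$$

which proves (6).

Lastly, let $k\ge K$, so that $\nu=0$ and $\Delta\lesssim\epsilon$. Bound (7) is trivial if $\lambda_K\le\epsilon$. Otherwise, the smallest singular value of $\Psi$ is at least $\lambda_K^{1/2}/2$ for large $n$.

Put $\Xi=QV^{-1/2}$. The matrix $Q\hat H_V=T-Q(D+Z_V)$ has norm $O(\epsilon)$, so $\|\Xi\Psi\Psi^T\|\lesssim\epsilon$ and $\|\Xi\Psi\|\lesssim\epsilon\lambda_K^{-1/2}$. Since $\operatorname{im}\Psi_0=\operatorname{im}C$,

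$$\|\Xi P_C\|\le\lambda_K^{-1/2}\|\Xi\Psi_0\|\le\lambda_K^{-1/2}(\|\Xi\Psi\|+\|\Xi\Psi_1\|)\lesssim\epsilon(\lambda_K^{-1}+\lambda_K^{-1/2}).$$

The kernel of $\Xi$ is $\operatorname{im}(\hat C)$, and its non-zero singular values are bounded away from zero. Hence $\|P_{\hat C}^\perp P_C\|\lesssim\|\Xi P_C\|$, which proves (7). ∎
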